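# DIFFERENTIABILITY THRESHOLDS FOR WEAK SHARP MINIMA OF CONVEX COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamann gave a first-order condition under which a closed convex set $C$ is locally a set of weak sharp minima of a convex composite function $g\circ f$, provided that $f$ is uniformly Fréchet differentiable. We determine how far this assumption can be relaxed in Banach spaces. A Gâteaux derivative that is continuous in the strong operator topology is always enough if and only if $C$ is sequentially normally compact. The modulus may then decrease, and we give a sharp bound for sets with interior points. For unconstrained problems with $f$ locally Lipschitz and Gâteaux differentiable on $C$, the condition is always sufficient at a dense set of boundary points if and only if $C$ is compactly epi-Lipschitz. For every set outside the respective class, we construct data that satisfy the condition although no point of $C$ is a local minimum. The first threshold also applies to Hamann's result on vector optimization.

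**Keywords.** Compactly epi-Lipschitz set; Convex composite function; Gâteaux differentiability; Sequential normal compactness; Weak sharp minimum.

## 1. INTRODUCTION

Consider a real Banach space $X$, a nonempty closed convex set $C\ne X$, and a set $A$ with $C\subseteq A\subseteq X$. Let $h=g\circ f$, where $f$ maps $X$ into a normed space $Y$ and $g:Y\to\mathbb R\cup\{+\infty\}$ is convex. If $h$ is finite and constant on $C$, then $C$ consists of weak sharp minima near $x\in C$, with modulus $\mu>0$, when there is $s>0$ such that

$$h(v)\ge h(x)+\mu\,\mathbf d(v,C)\quad\text{for all }v\in A\cap B(x,s).\tag{1.1}$$

Here $B(x,s)$ is an open ball and $\mathbf d$ denotes distance. We write $B_{X^*}$ for the closed dual unit ball, $N(C,y)$ for the normal cone, and $\sigma_M$ for the support function of a set $M$, with $\sigma_\emptyset=-\infty$. Hamann [1] studied (1.1) for the following data.

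**Definition.** The pair $(f,g)$ is *admissible* if $h$ is finite and constant on $C$, $f$ is Gâteaux differentiable at each point of $C$, and there are $a,b>0$ with

$$\sigma_{bB_{Y^*}\cap\partial g(f(y))}\big(f'(y)(w-y)\big)\ge\sigma_{aB_{X^*}\cap N(C,y)}(w-y)\quad\text{for all }w\in A,\ y\in C.\tag{1.2}$$

For Lipschitz $g$, condition (1.2) follows from

$$aB_{X^*}\cap N(C,y)\subseteq\partial g(f(y))\circ f'(y)\quad\text{for all }y\in C.\tag{1.3}$$

For $A=X$, this inclusion is the necessary condition of [1, Theorem 2.3], where $f$ only has to be continuous with a bounded Gâteaux derivative on $C$. The sufficiency theorem [1, Theorem 2.2] requires uniform Fréchet differentiability.

Some additional assumption is needed. Take $X=A=\ell_2$, $C=\{0\}$ and

$$f(v):=\Big(v,\ \sup_n\,(v_n-1/n)^+\Big),\qquad g(u,\tau):=\|u\|-2\tau .$$

Then $f'(0)u=(u,0)$ and (1.3) holds with $a=1$, but $h(te_n)<0$ for $t>2/n$.

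We show that the assumption needed depends on $C$, and we determine this dependence. Let $\kappa(C)$ be the codimension of the closed affine hull of $C$ if $C$ has interior points relative to that hull. Otherwise let $\kappa(C):=\infty$. By [2], $\kappa(C)<\infty$ means that $C$ is compactly epi-Lipschitz. In each row below, the conclusion holds for all admissible pairs of the given type exactly for the sets in the last column. The last three rows concern $A=X$.

| Assumption on $f$ | (1.1) holds, for some $\mu$, at | Sets $C$ |
|---|---|---|
| strongly continuous Gâteaux derivative | every $x\in C$ | sequentially normally compact |
| continuous, Fréchet differentiable on $C$ | a dense set of $x\in\operatorname{bd}C$ | all |
| locally Lipschitz | a dense set of $x\in\operatorname{bd}C$ | $\kappa(C)<\infty$ |
| continuous | a dense set of $x\in\operatorname{bd}C$ | $\kappa(C)\le1$ |

Section 2 proves the first row in a form that covers every notion of continuity of $f'$ given by uniform convergence on a family of bounded sets covering $X$. Section 3 proves the other rows. Section 4 treats vector optimization.

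Normal cone conditions for weak sharp minima go back to Burke and Ferris [3] and Burke and Deng [4]. The results for composite functions closest to ours are [1] and those of Zheng and Ng [5], whose sufficient conditions use Fréchet smoothness. Slope criteria such as [6] need no smoothness, but they use information outside $C$. Normal compactness is familiar as an assumption in subdifferential calculus [7, 8]. We do not know of an earlier result identifying it, or the compactly epi-Lipschitz property, as the exact range of validity of such a criterion.

Several tools are borrowed. Suprema of shifted weak\* null functionals, as in the example, come from Borwein and Fabian [9]. We smooth them by the standard device of infinite convolution. The Baire arguments follow the pattern used to prove generic strict differentiability [10]. Theorem 3.2 exploits the known difference between porosity and directional porosity [11].

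Three facts will be used throughout. First, let $(f,g)$ be admissible, $v\in A$, $y\in C$ and $L\in N(C,y)\cap B_{X^*}$. As in [1], the subgradient inequality and (1.2) give

$$h(v)-h(y)\ge aL(v-y)-b\,\|f(v)-f(y)-f'(y)(v-y)\|.\tag{1.4}$$

Second, for $v\notin C$ and $0<c<1$ there are $y\in C$ and $L\in N(C,y)$ such that

$$\|L\|=1,\qquad L(v-y)\ge c\|v-y\|\tag{1.5}$$

(cf. [12, Proposition 1.3]). Indeed, by Ekeland's principle some $y$ minimizes $\|v-\cdot\|+\eta\|\cdot-y\|$ on $C$. The sum rule gives a normal at $y$ within distance $\eta$ of a unit functional norming $v-y$. For small $\eta$, its normalization satisfies (1.5).

Third, suppose that $\varphi:X\to[0,\infty)$ vanishes on $C$ and has Gâteaux derivative zero there. Suppose also that every point of $C$ is a limit of points $v$ with $2\varphi(v)>\mathbf d(v,C)$. Put $A:=X$, $Y:=X\times\mathbb R$ and

$$f(v):=(v,\varphi(v)),\qquad g(u,\tau):=\mathbf d(u,C)-2\tau .\tag{1.6}$$

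Since $\partial\mathbf d(\cdot,C)(y)=N(C,y)\cap B_{X^*}$ for $y\in C$, inclusion (1.3) holds with $a=1$. Thus $(f,g)$ is admissible, $g$ is Lipschitz, $f'$ is constant on $C$, and no point of $C$ is a local minimum of $h$. We call such a pair a *counterexample for $C$*.

## 2. CONDITIONS FOR INNER MAPS WITH A CONTINUOUS DERIVATIVE

We start from the Banach space case of [1, Theorem 2.2].

**Theorem 2.1** (Hamann). *If $(f,g)$ is admissible and $f$ is uniformly Fréchet differentiable near $x\in C$, then (1.1) holds for each $\mu<a/2$.*

Let $\beta$ be a family of bounded subsets of $X$ whose union is $X$. By *$\beta$-convergence* we mean uniform convergence on each member of $\beta$.

**Definition.** The map $f$ is *$\beta$-smooth at $x$* if it is Gâteaux differentiable near $x$ and $f'(z)$ $\beta$-converges to $f'(x)$ as $z\to x$. It is *uniformly $\beta$-smooth* if it is Gâteaux differentiable on $X$ and, for each $S\in\beta$,
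$$\sup_{u\in S}\|f'(z)u-f'(z')u\|\to0\quad\text{uniformly as }\|z-z'\|\to0 .$$

**Definition.** The set $C$ is *$\beta$-normally compact* if $\|L_n\|\to0$ whenever $(y_n)$ is a convergent sequence in $C$, $L_n\in N(C,y_n)$, and $(L_n)$ $\beta$-converges to $0$.

If $\beta$ consists of all bounded sets, every $C$ is $\beta$-normally compact, and the maps of Theorem 2.1 are $\beta$-smooth at $x$. If $\beta$ consists of the singletons, we say *G-smooth* for $\beta$-smooth. This is continuity of $f'$ in the strong operator topology, and the corresponding property of $C$ is sequential normal compactness.

**Theorem 2.2.**

*(a) Let $C$ be $\beta$-normally compact. If $(f,g)$ is admissible and $f$ is $\beta$-smooth at $x\in C$, then (1.1) holds for some $\mu>0$.*

*(b) If $C$ is not $\beta$-normally compact, there is a counterexample for $C$ with $f$ Lipschitz and uniformly $\beta$-smooth.*

As in [1], part (a) requires neither convexity of $A$ nor lower semicontinuity of $g$. Its proof uses (1.2) only for $y$ near $x$. The idea is to apply (1.5) in a norm that measures the oscillation of $f'$.

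**Lemma 2.1.** *Let $C$ be $\beta$-normally compact, $x\in C$ and $\varepsilon>0$. Let $(p_n)_{n\ge n_0}$ be continuous seminorms on $X$ that $\beta$-converge to $0$. Then there are $n\ge n_0$ and $s>0$ with the following property. For every $v\in B(x,s)\setminus C$ there are $y\in C\cap B(x,1/n)$ and $L\in N(C,y)$ with $\|L\|=1$ and*

$$p_n(v-y)+\tfrac1n\|v-y\|\le\varepsilon L(v-y).\tag{2.1}$$

*Proof.* The formula $|u|_n:=p_n(u)+\|u\|/n$ defines an equivalent norm. If the assertion is false, then for each $n$ there is $v_n\notin C$ with $|v_n-x|_n<1/(3n^2)$ for which no such pair $(y,L)$ exists.

Apply (1.5) in the norm $|\cdot|_n$. We obtain $y_n\in C$ and $M_n\in N(C,y_n)$ with
$$|M_n(u)|\le|u|_n\quad(u\in X),\qquad M_n(v_n-y_n)\ge\tfrac12|v_n-y_n|_n>0 .$$
Since $M_n(x-y_n)\le0$, we have
$$\tfrac12|v_n-y_n|_n\le M_n(v_n-x)\le|v_n-x|_n .$$
Hence $\|y_n-x\|\le n|y_n-x|_n\le3n|v_n-x|_n<1/n$.

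The members of $\beta$ are bounded, so $(M_n)$ $\beta$-converges to $0$. Normal compactness gives $\|M_n\|\to0$. As soon as $\|M_n\|\le\varepsilon/2$, the pair $(y_n,M_n/\|M_n\|)$ satisfies (2.1) for $v_n$. This is a contradiction. $\square$

**Lemma 2.2.** *Let $(L_n)$ be a sequence of unit functionals that $\beta$-converges to $0$, and suppose that the numbers $s_n:=\sigma_C(L_n)$ are finite and tend to $0$. Then there is a convex, $1$-Lipschitz, uniformly $\beta$-smooth function $\varphi:X\to[0,\infty)$ such that $\varphi=0$ and $\varphi'=0$ on $C$, and*

$$\varphi(v)\ge L_n(v)-s_n-1/n\quad\text{for all }v\in X,\ n\in\mathbb N.\tag{2.2}$$

*Proof.* Let $\xi=(\xi_n)$ have independent coordinates, with $\xi_n$ uniformly distributed on $[0,1/n]$. For $z\in c_0$ put
$$G(z):=\sup_n\,(z_n-s_n)^+,\qquad\Phi(z):=\mathbb E\,G(z-\xi).$$
Both functions are convex and $1$-Lipschitz. For $w\in c_0$ and $t>0$ define
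$$\Delta(w,t):=\sup_{z\in c_0}\big(\Phi(z+tw)+\Phi(z-tw)-2\Phi(z)\big).$$

Suppose first that $w$ is finitely supported. The function $D(z):=G(z+tw)-G(z)$ is bounded in absolute value by $t\|w\|$. The second difference above equals
$$\mathbb E\,D(z-\xi)-\mathbb E\,D(z-\xi-tw).$$
The laws of $\xi$ and $\xi+tw$ differ by at most $2t\sum_n n|w_n|$ in variation norm. Therefore $\Delta(w,t)=O(t^2)$. Since $|\Delta(w,t)-\Delta(w',t)|\le2t\|w-w'\|$, it follows that $\Delta(w,t)=o(t)$ for every $w\in c_0$.

By convexity, $\Phi$ is Gâteaux differentiable and
$$0\le\Phi(z+tw)-\Phi(z)-t\Phi'(z)w\le\Delta(w,t).$$
Thus $\Phi'(\cdot)w$ is a uniform limit of Lipschitz functions and is uniformly continuous. Because $\|\Phi'(z)\|\le1$, this continuity is also uniform for $w$ in a compact set.

The operator $Tv:=(L_n(v))_n$ maps $X$ into $c_0$ and has norm one. For $S\in\beta$, the coordinates tend to zero uniformly on the bounded set $T(S)$, so $T(S)$ is relatively compact. Consequently $\varphi:=\Phi\circ T$ is uniformly $\beta$-smooth. It is nonnegative, satisfies (2.2), and vanishes on $C$. The points of $C$ are minima of $\varphi$, so $\varphi'=0$ there. $\square$

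*Proof of Theorem 2.2.* (a) By the uniform boundedness principle, $f'$ is bounded along every sequence converging to $x$, and hence near $x$. For large $n$, the formula
$$p_n(u):=\sup\{\|f'(z)u-f'(x)u\|\mid z\in B(x,1/n)\}$$
therefore defines continuous seminorms, and these $\beta$-converge to $0$. The mean value inequality gives

$$\|f(v)-f(y)-f'(y)(v-y)\|\le2p_n(v-y)\quad\text{for }v,y\in B(x,1/n).\tag{2.3}$$

Apply Lemma 2.1 with $\varepsilon:=a/(4b)$, and decrease $s$ so that $s\le1/n$. For $v\in(A\cap B(x,s))\setminus C$, inequalities (1.4), (2.3) and (2.1) yield
$$h(v)-h(x)\ge aL(v-y)-2b\,p_n(v-y)\ge\frac a2L(v-y)\ge\frac{2b}n\|v-y\|\ge\frac{2b}n\,\mathbf d(v,C).$$

(b) After passing to a subsequence and normalizing, we have a convergent sequence $(y_n)$ in $C$ and unit functionals $L_n\in N(C,y_n)$ that $\beta$-converge to $0$. Then $\sigma_C(L_n)=L_n(y_n)\to0$. Take $\varphi$ from Lemma 2.2, and choose unit vectors $u_n$ with $L_n(u_n)\to1$. By (2.2) and the Lipschitz property,

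$$\varphi(y+tu_n)\to t\quad\text{for all }y\in C,\ t>0.\tag{2.4}$$

Since $\mathbf d(y+tu_n,C)\le t$, the pair (1.6) is a counterexample for $C$. $\square$

**Remark 2.1.** Part (b) provides uniformly G-smooth counterexamples for the positive cones of $c_0$, $\ell_p$ and $L_p[0,1]$, where $1\le p<\infty$. It does so for every compact convex set in an infinite-dimensional Banach space as well. Here one uses the Josefson–Nissenzweig theorem, by which the dual unit sphere contains a weak\* null sequence.

The modulus in Theorem 2.1 depends only on $a$. For G-smooth maps this is no longer possible, even for circular cones in Hilbert space.

**Proposition 2.1.**

*(a) Let $B(e,\rho)\subseteq C$ and $x\in\operatorname{bd}C$, and put $c:=\rho/\|x-e\|$. If $(f,g)$ is admissible and $f$ is G-smooth at $x$, then (1.1) holds for each $\mu<ac$.*

*(b) Let $0<c<1$ and $c'>c$. There are data as in (a) with this value of $c$ for which (1.1) fails with $\mu=ac'$. In these data, $X=A$ is a Hilbert space, $f$ and $g$ are Lipschitz, and $f$ is uniformly G-smooth.*

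*Proof.* (a) Write $v\in A\setminus C$ as $v=y+t(y-e)$ with $y\in\operatorname{bd}C$ and $t>0$. The gauge of $C-e$ is continuous, so $y\to x$ and $t\to0$ as $v\to x$. Choose a unit normal $L$ at $y$. Then $L(y-e)\ge\rho$.

The seminorms $p_n$ of the preceding proof are uniformly bounded and satisfy $p_n(x-e)\to0$. By (2.3), the remainder in (1.4) is therefore $o(t)$ as $v\to x$. Hence $h(v)-h(x)\ge t(a\rho-o(1))$, whereas $\mathbf d(v,C)\le t\|y-e\|$.

(b) Choose $k>0$ with $c=(1+k^2)^{-1/2}$. In the Hilbert space $X:=\ell_2\times\mathbb R$ let
$$C:=\{(z,r)\mid r\ge k\|z\|\},\qquad x:=0,\qquad e:=(0,1),\qquad\rho:=c.$$
Apply Lemma 2.2 to $\{0\}\subseteq\ell_2$ and the coordinate functionals. This gives a uniformly G-smooth $\varphi\ge0$ with $\varphi(0)=0$, $\varphi'(0)=0$ and $\varphi(te_n)\to t$ for all $t>0$. Choose $\eta>0$ with $c(1+k\eta)<c'$, put $M:=2(1+\eta)/\eta$, and define
$$f(z,r):=(z,r,\varphi(z)),\qquad g(z,r,\tau):=\max\big\{0,\ c(k\|z\|-r),\ \mathbf d((z,r),C)-M\tau\big\}.$$

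Then $h=0$ on $C$. We check (1.3) with $a=1$. At interior points, the only normal is $0$, which comes from the first entry of the maximum. At a boundary point with $z\ne0$, the set $N(C,y)\cap B_{X^*}$ is the segment from $0$ to $c(kz/\|z\|,-1)$. It is supplied by the first two entries. At the vertex, the third entry is active and supplies all of $N(C,0)\cap B_{X^*}$.

Now let $t>0$ and $v:=(\eta te_n,-t)$. We have $t\le\mathbf d(v,C)\le\|v\|\le(1+\eta)t$. For large $n$ the third entry is negative, and so
$$h(v)=c(1+k\eta)t<c'\,\mathbf d(v,C).$$
As $t$ can be arbitrarily small, (1.1) fails. $\square$

## 3. CONDITIONS FOR INNER MAPS DIFFERENTIABLE ON THE SOLUTION SET

In this section $A=X$. As in the necessary condition of [1], the derivative need only exist at the points of $C$.

**Theorem 3.1.** *Let $(f,g)$ be admissible with $f$ continuous. Assume one of the following:*

*(i) $f$ is Fréchet differentiable at each point of $C$;*

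*(ii) $f$ is locally Lipschitz and $\kappa(C)<\infty$;*

*(iii) $\kappa(C)\le1$.*

*Then, for each $0<\mu<a$, the points $x\in\operatorname{bd}C$ at which (1.1) holds form a dense, relatively open subset of $\operatorname{bd}C$.*

*Proof.* Openness is clear. We may assume $h=0$ on $C$. Define
$$\hat g(q):=\sup\{y^*(q-f(y))\mid y\in C,\ y^*\in bB_{Y^*}\cap\partial g(f(y))\}.$$
This is a convex minorant of $g$ that vanishes on $f(C)$, so it is finite and $b$-Lipschitz. Each functional $y^*$ in its definition belongs to $\partial\hat g(f(y))$. Hence $(f,\hat g)$ is admissible with the same constants, and we may assume that $h$ is continuous.

*Case 1: (i) holds.* Choose $c<1$ and $\varepsilon>0$ with $ac-b\varepsilon\ge\mu$. Let $D_n$ consist of those $y\in\operatorname{bd}C$ for which
$$\big\|f(y+u)-f(y)-t^{-1}(f(y+tu)-f(y))\big\|\le\varepsilon\|u\|\quad\text{whenever }\|u\|\le1/n,\ 0<t\le1.$$
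These closed sets cover $\operatorname{bd}C$. By Baire's theorem, the union of their relative interiors is dense.

Let $x$ be a relative interior point of $D_n$. For $v\notin C$ take $y,L$ from (1.5). Then $y\in\operatorname{bd}C$ and $c\|v-y\|\le L(v-x)\le\|v-x\|$. For $v$ near $x$ we thus have $y\in D_n$ and $\|v-y\|\le1/n$. Letting $t\to0$ in the definition of $D_n$ and using (1.4), we get $h(v)\ge(ac-b\varepsilon)\|v-y\|\ge\mu\,\mathbf d(v,C)$.

*Case 2: $\kappa(C)=0$.* Fix $e\in\operatorname{int}C$. For $y\in\operatorname{bd}C$ put
$$y_t:=y+t(y-e),\qquad m(y):=\sigma_{N(C,y)\cap B_{X^*}}(y-e)>0.$$
The number $m(y)$ is the directional derivative of $\mathbf d(\cdot,C)$ at $y$ in the direction $y-e$. Together with (1.4), this gives
$$\mathbf d(y_t,C)=t\,m(y)+o(t),\qquad h(y_t)\ge at\,m(y)-o(t)\qquad(t\downarrow0).$$
The closed sets
$$D_n:=\{y\in\operatorname{bd}C\mid h(y_t)\ge\mu\,\mathbf d(y_t,C)\text{ for }0\le t\le1/n\}$$
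therefore cover $\operatorname{bd}C$. If $x$ is a relative interior point of $D_n$, then every $v\notin C$ near $x$ equals $y_t$ for some $y\in D_n$ and $t\le1/n$. So (1.1) holds at $x$, and such points are dense by Baire's theorem.

*Case 3: $1\le\kappa(C)<\infty$, and (ii) or (iii) holds.* Assume $0\in C$ and write $X=E\oplus F$, where $E$ is the closed linear span of $C$ and $\dim F=\kappa(C)$. The interior $U$ of $C$ in $E$ is dense in $C=\operatorname{bd}C$, and $N(C,y)=E^\perp$ for $y\in U$.

At each $y\in U$, the difference quotients of $f$ converge uniformly over the unit sphere of $F$. Under (ii) this follows from compactness of the sphere and the Lipschitz property. Under (iii) the sphere has only two points. By (1.4),
$$h(y+u)\ge a\,\mathbf d(u,E)-o(\|u\|)\qquad(u\in F,\ u\to0).$$
Since $\mathbf d(\cdot,E)$ is a norm on $F$, the relatively closed sets
$$D_n:=\{y\in U\mid h(y+u)\ge\mu\,\mathbf d(u,E)\text{ for }u\in F,\ \|u\|\le1/n\}$$
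cover the Baire space $U$. Let $x$ be a relative interior point of $D_n$. Every $v$ near $x$ has the form $y+u$ with $y\in D_n$, $u\in F$ and $\|u\|\le1/n$, and it satisfies $\mathbf d(v,C)=\mathbf d(u,E)$. Again (1.1) holds at a dense set of points. $\square$

To show that the restrictions on $\kappa(C)$ are exact, we need a fact from [2]. We include its short proof.

**Lemma 3.1.** *If $C+P$ has interior points for some polytope $P$, then $\kappa(C)<\infty$.*

*Proof.* Assume $0\in C$ and put $E:=\operatorname{span}C$. Choose such a polytope $P$ with $F:=\operatorname{span}P$ of least dimension.

Suppose $E\cap F\ne\{0\}$. Then $F$ contains a nonzero vector $u=c_2-c_1$ with $c_1,c_2\in C$. Write $F=F'\oplus\mathbb Ru$. We have $P\subseteq P'+[-m,m]u$ for some polytope $P'\subseteq F'$ and some $m>0$. By convexity,
$$C+P\subseteq(1+2m)C+P'-m(c_1+c_2).$$
So $C+P'/(1+2m)$ has interior points, contrary to minimality.

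Thus $X=E\oplus F$ algebraically. The projection onto $F$ is bounded on $C+P$ and hence continuous. Consequently $E$ is closed, and the projection onto $E$ is an open map that sends $C+P$ onto $C$. $\square$

**Theorem 3.2.**

*(a) If $\kappa(C)=\infty$, there is a counterexample for $C$ with $f$ Lipschitz. If $X$ has an equivalent norm that is Gâteaux differentiable away from $0$, then $f$ can also be chosen Gâteaux differentiable on all of $X$.*

*(b) If $2\le\kappa(C)<\infty$, there is a counterexample for $C$ with $f$ continuous and Gâteaux differentiable on all of $X$.*

*Proof.* (a) We place small bumps near every point of $C$, in such a way that no ray starting in $C$ detects them to first order.

*Choice of the centers.* For $n\ge3$ let $r_n:=2^{-n}$. Let $S_n$ be a maximal subset of $C$ whose distinct points have distance at least $nr_n$. We define points $v_{n,z}$ for $z\in S_n$ by induction on $n$.

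Call $(m,z')$ a *predecessor* of $(n,z)$ if $m<n$, $z'\in S_m$ and $\|z'-z\|<mr_m/2$. There is at most one predecessor for each $m$. Hence
$$P:=\operatorname{conv}\big(\{0\}\cup\{v_{m,z'}-z\mid(m,z')\text{ is a predecessor of }(n,z)\}\big)$$
is a polytope. By Lemma 3.1, the closed convex set $C+P$ misses a point of $B(z,r_n/10)$. Separation gives a unit functional $L=L_{n,z}$ with
$$\big(\sigma_C(L)-L(z)\big)+\sigma_P(L)\le r_n/10 .$$
Both summands are nonnegative. Therefore

$$\sigma_C(L)-L(z)\le\frac{r_n}{10},\qquad L(v_{m,z'}-z)\le\frac{r_n}{10}\ \text{ for every predecessor }(m,z').\tag{3.1}$$

Choose a unit vector $u$ with $L(u)\ge0.9$, and put $v_{n,z}:=z+r_nu$.

*The function $\varphi$.* Let $H_{n,z}$ be the closed ball with center $v_{n,z}$ and radius $r_n/10$. For $v\in H_{n,z}$, (3.1) gives

$$0.7\,r_n\le L_{n,z}(v)-\sigma_C(L_{n,z})\le\mathbf d(v,C)\le\|v-z\|\le1.1\,r_n.\tag{3.2}$$

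Thus balls with different $n$ are disjoint. Distinct centers with the same $n$ are at least $r_n$ apart. The balls therefore form a disjoint, locally finite family in $X\setminus C$.

Fix a $C^1$ function $\theta:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/10,\infty)$. Put
$$\varphi(v):=\sum_{n\ge3}\ \sum_{z\in S_n}r_n\,\theta\big(\|v-v_{n,z}\|/r_n\big).$$
The sum equals the supremum of its terms, so $\varphi$ is Lipschitz. It vanishes on $C$, and $\varphi(v_{n,z})=r_n\ge\mathbf d(v_{n,z},C)>0$. By maximality of $S_n$, every point of $C$ lies within $(n+1)r_n$ of some $v_{n,z}$.

*Differentiability on $C$.* Suppose that $\varphi$ does not have Gâteaux derivative $0$ at some $y\in C$. Then there are a unit vector $e$, a number $\delta>0$ and $t_i\downarrow0$ with $\varphi(y+t_ie)\ge\delta t_i$. Each point $y+t_ie$ lies in a ball $H_{n_i,z_i}$. Abbreviate
$$\rho_i:=r_{n_i},\qquad v_i:=v_{n_i,z_i},\qquad L_i:=L_{n_i,z_i}.$$
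We have $\delta t_i\le\rho_i$, and (3.2) gives $0.7\rho_i\le t_i$. So $n_i\to\infty$, and we may assume $\rho_i/t_i\to\lambda\in(0,\infty)$. Moreover,
$$\|z_i-y\|\le t_i+1.1\rho_i\le(1/\delta+2)\rho_i .$$
Since $L_j(y)\le\sigma_C(L_j)$, (3.2) also gives $t_jL_j(e)\ge0.7\rho_j$. Hence

$$\liminf_{j}L_j(e)\ge0.7\lambda.\tag{3.3}$$

Fix $i$ with $n_i/2>1/\delta+2$. As $z_j\to y$, the pair $(n_i,z_i)$ is a predecessor of $(n_j,z_j)$ for all large $j$. For these $j$, (3.1) yields
$$t_iL_j(e)=L_j(y+t_ie-v_i)+L_j(v_i-z_j)+L_j(z_j-y)\le\frac{\rho_i}{10}+\frac{\rho_j}{10}+\|z_j-y\|.$$
Divide by $t_i$, let $j\to\infty$, and then let $i\to\infty$. We obtain $\limsup_jL_j(e)\le0.1\lambda$, contradicting (3.3). Thus (1.6) is a counterexample for $C$.

If an equivalent Gâteaux differentiable norm is available, carry out the construction in that norm. By local finiteness, $\varphi$ is then Gâteaux differentiable outside $C$ too. A constant multiple of $\varphi$ has the required properties for the original norm.

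(b) Assume $0\in C$. There are a bounded linear map $Q:X\to\mathbb R^2$ that vanishes on $C$ and vectors $w_1,w_2$ with $Qw_1=(1,0)$ and $Qw_2=(0,1)$. Put $\psi(0,0):=0$ and, otherwise,
$$\psi(p,q):=\sqrt{p^2+q^2}\,\Big(\frac{2p^2q}{p^4+q^2}\Big)^2 .$$
This function is continuous, is smooth away from the origin, and has Gâteaux derivative $0$ at the origin. Also $\psi(t,t^2)\ge|t|$.

Let $\varphi:=(\|w_1\|+\|w_2\|)\,\psi\circ Q$. For $y\in C$ and $0<t\le1$, the point $v=y+tw_1+t^2w_2$ satisfies $\varphi(v)\ge\mathbf d(v,C)>0$. Hence (1.6) is a counterexample. $\square$

**Remark 3.1.** The dense open set in Theorem 3.1 cannot be enlarged in general. Let $C=\mathbb R\times\{0\}\subseteq\mathbb R^2$, and let $Z\subseteq\mathbb R$ be nonempty, closed and nowhere dense. Choose a sequence $(q_n)$ outside $Z$ whose set of cluster points is $Z$. Choose $r_n>0$ with $r_{n+1}\le r_n/2$ and $r_n\le\mathbf d(q_n,Z)/n$, and put
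$$\varphi(v):=\sum_n r_n\,\theta\big(\|v-(q_n,r_n)\|/r_n\big).$$
The supports of the terms are disjoint, and the sum is locally finite outside $Z\times\{0\}$. The $n$th support has distance at least $(n-0.1)r_n$ from $Z\times\{0\}$. So $\varphi$ is Lipschitz and everywhere Fréchet differentiable, with $\varphi=0$ and $\varphi'=0$ on $C$. The pair defined by (1.6) is admissible, and (1.1) with $\mu<1$ fails exactly on $Z\times\{0\}$.

**Remark 3.2.** The thresholds in Theorems 2.2 and 3.2(a) differ in general, as is known from [8]. Let $X$ consist of the continuous functions on $[0,\omega_1]$ that vanish at $\omega_1$, and let $C$ be its positive cone. This cone spans $X$ and has empty interior, so $\kappa(C)=\infty$.

Given unit normals $L_n$, choose $0\le u_n\le1$ in $X$ with $L_n(u_n)\le-1/2$. All $u_n$ vanish beyond some countable ordinal $\alpha$. Since normals are nonpositive on $C$, we get $L_n(1_{[0,\alpha]})\le-1/2$ for all $n$. Thus $C$ is sequentially normally compact.

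The space $X$ has an equivalent Fréchet differentiable norm [13]. For this cone, (1.2) is therefore sufficient at every point for G-smooth maps. Yet it is sufficient at no point for some Lipschitz map that is Gâteaux differentiable everywhere.

## 4. CONSEQUENCES FOR VECTOR OPTIMIZATION

Let $Y$ be ordered by a closed pointed convex cone $K$, and let $g:=\mathbf d(\cdot,-K)$. Suppose that $(f,g)$ is admissible, and that $f$ is uniformly continuous on $A$ and uniformly Fréchet differentiable near $x\in C$. Then [1, Theorem 3.1] gives a form of super efficiency. There is $s>0$ such that, for every $\varepsilon>0$, some $\delta>0$ satisfies

$$v\in A\cap B(x,s),\ \ y\in C,\ \ f(v)-f(y)\in B(0,\delta)-K\ \Longrightarrow\ \mathbf d(f(v),f(C))<\varepsilon.\tag{4.1}$$

This result has the same threshold as Theorem 2.1.

**Theorem 4.1.**

*(a) Let $C$ be $\beta$-normally compact, let $(f,\mathbf d(\cdot,-K))$ be admissible, and let $f$ be $\beta$-smooth at $x\in C$. Then (4.1) holds with $\delta$ proportional to $\varepsilon$.*

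*(b) Suppose that $C$ is not $\beta$-normally compact, and let $A=X$. Then there are a set $I$ and a Lipschitz, uniformly $\beta$-smooth map $f:X\to\ell_\infty(I)$ with the following properties for the positive cone $K$. The pair $(f,\mathbf d(\cdot,-K))$ is admissible, property (4.1) fails at every $x\in C$, and no point of $C$ is locally weakly efficient.*

*Proof.* (a) Since $g$ is sublinear, Theorem 2.2 gives
$$\mathbf d(f(v)-f(y),-K)\ge h(v)-h(y)\ge\mu\,\mathbf d(v,C)$$
for all $v\in A$ near $x$ and all $y\in C$. The derivative is bounded near $x$, so $f$ is Lipschitz there with some constant $\Lambda>0$. Hence $\mathbf d(f(v),f(C))\le\Lambda\,\mathbf d(v,C)$ for $v$ near $x$. We may take $\delta:=\mu\varepsilon/\Lambda$.

(b) Let $\varphi$ and $u_n$ be as in (2.4). Put $I:=\{L\in B_{X^*}\mid\sigma_C(L)<\infty\}$ and
$$f(v)_L:=\arctan\big(L(v)-\sigma_C(L)\big)-2\varphi(v)\qquad(L\in I).$$
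The first term defines a $1$-Lipschitz map into $\ell_\infty(I)$ with a Lipschitz Fréchet derivative. So $f$ has the stated regularity.

We have $g(q)=\sup_Lq_L^+$ and $f(C)\subseteq-K$. Let $y\in C$ and $L\in N(C,y)\cap B_{X^*}$. Then $f(y)_L=0$, so the $L$th coordinate functional belongs to $\partial g(f(y))$. Its composition with $f'(y)$ is $L$. This proves (1.3) with $a=1$.

Finally, let $x\in C$ and $t>0$. By (2.4), some $v=x+tu_n$ satisfies $\varphi(v)\ge3t/4$. Every coordinate of $f(v)-f(x)$ is then at most $-t/2$, so $f(v)-f(x)\in-\operatorname{int}K$. Since $t$ is arbitrary, $x$ is not locally weakly efficient.

The coordinate with index $L=0$ vanishes on $f(C)$ and is at most $-3t/2$ at $f(v)$. Hence $\mathbf d(f(v),f(C))\ge3t/2$. Given $s>0$, choose $t<s$ and $\varepsilon:=t$. Then (4.1) fails for every $\delta>0$. $\square$

## 5. CONCLUSIONS

In Banach spaces, the uniform differentiability assumed in [1, Theorems 2.2 and 3.1] can be reduced to strong continuity of the Gâteaux derivative exactly for sequentially normally compact solution sets, with a possible loss of modulus. For unconstrained problems, the necessary condition of [1] is sufficient at a dense set of boundary points for all locally Lipschitz inner maps exactly when $\kappa(C)<\infty$. For all continuous inner maps, the corresponding condition is $\kappa(C)\le1$. Beyond each threshold, even local minimality can fail at every point of $C$.

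We have not determined the threshold for Lipschitz maps that are Gâteaux differentiable on all of $X$ when $X$ has no equivalent Gâteaux differentiable norm. In that case, our results show that $\kappa(C)<\infty$ is sufficient and that sequential normal compactness is necessary.
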